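# Over-Parameterization Exponentially Slows Down Gradient Methods for Learning Any Number of Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-layer ReLU student with $n$ neurons is trained on a teacher with $m$ neurons, under Gaussian input and square loss. For $m=1$, Xu and Du showed that surplus neurons turn a geometric convergence rate into $\Theta(T^{-3})$. We establish the same exponent for every $m$ and every teacher in general position, with no orthogonality or independence assumption. For every $n>m$ and every initialization outside finitely many hyperplanes, online SGD almost surely has loss $\tilde\Omega(T^{-3})$ at all times. Whenever it learns the teacher, its average loss over $[T,2T]$ is $\tilde O(T^{-3})$, while for $n=m$ the loss decays geometrically. For population gradient descent, the rate is $\Theta(T^{-3})$ on almost every successful run in which no neuron vanishes. We also show that merging of units rules out geometric convergence of SGD in ReLU networks of any depth, with all layers trained.

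## 1 Introduction

Xu and Du (2023) identified a cost of over-parameterization. One student neuron learns one teacher neuron geometrically fast, but two or more do so at rate $T^{-3}$. Their proof follows the whole trajectory from a tiny initialization, and it relies on all student neurons being attracted to one direction. This leaves open whether the slowdown is special to that example. We show that it is not:

*Over-parameterization changes the rate from geometric to cubic, whatever the size of the teacher.*

We keep their model. For $x\sim\mathcal N(0,I_d)$ and $w=(w_1,\dots,w_n)$ with $n\ge m$, let
$$R_w(x)=\sum_{i=1}^n[w_i^\top x]_+-\sum_{j=1}^m[v_j^\top x]_+,\qquad L(w)=\tfrac12\,\mathbb E\,R_w(x)^2 .$$
The sample gradient has blocks $G_i(w,x)=R_w(x)\mathbf 1\{w_i^\top x>0\}x$, and we write $\nabla L=\mathbb E\,G$. Gradient descent (GD) and online stochastic gradient descent (SGD) are
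$$w^+=w-\eta\nabla L(w),\qquad\qquad w^+=w-\frac\eta b\sum_{a=1}^bG(w,x_a).$$
SGD draws $b\ge1$ fresh samples at each step. We take $0<\eta\le\frac1{2n}$ for GD and $0<\eta\le\frac1{2n(d+2)}$ for SGD.

**Assumption (general position).** We have $d\ge3$. The $v_j$ span $m$ distinct lines, and none is a negative multiple of a sum of some of the others.

This holds for all linearly independent teachers, for all teachers with distinct directions in an open half-space, and for almost every teacher of any size. Call a run *successful* if $\inf_tL(w(t))=0$.

**Theorem 1 (Convergence Rate, Informal).** *On successful runs of GD and SGD, the average loss over $[T,2T]$ is $\tilde O(T^{-3})$. If $n=m$, the loss is $e^{-\Omega(T)}$.*

**Theorem 2 (Convergence Rate Lower Bound, Informal).** *Let $n>m$. From almost every initialization, SGD has $L(w(T))=\tilde\Omega(T^{-3})$ almost surely, and GD has $L(w(T))=\Omega(T^{-3})$ unless a neuron converges to zero.*

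- The lower bound for SGD assumes nothing about the trajectory or the initialization scale. One surplus neuron raises the number of steps and samples of a successful run from $O(\log\frac1\varepsilon)$ to $\tilde\Theta(\varepsilon^{-1/3})$.
- To our knowledge, these are the first matching bounds for over-parameterized students of multi-neuron ReLU teachers.
- The mechanism persists under adaptive step sizes and in deep networks (Section 5.4).

We do not prove that a random initialization is successful with high probability. Spurious local minima exist in this model (Safran and Shamir, 2018), and the lower bound holds whether or not they are avoided. The constants in both theorems depend on the run.

### 1.1 Related Works

For $n=m$, geometric convergence is known globally for one neuron (Yehudai and Shamir, 2020) and locally for several (Zhong et al., 2017). Li et al. (2026) analyze the landscape and the dynamics for $m=n=2$.

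For $n>m$, Safran et al. (2021) showed that the Polyak–Łojasiewicz condition fails near the optimum, which does not by itself bound the speed of typical runs. Zhou et al. (2021) proved a local $O(T^{-1})$ rate for general $m$, using a reparameterized student with absolute value activation. Zhu et al. (2025) obtained an $O(T^{-3})$ upper bound for orthogonal teachers under a weak recovery condition at initialization.

Related slowdowns occur in soft committee machines (Richert et al., 2022), in EM (Dwivedi et al., 2020) and in matrix sensing (Xiong et al., 2024). Davis et al. (2024) showed that exact gradients with occasional long steps restore a nearly linear rate for $m=1$, $n=2$.

We borrow the residual decomposition, the comparison with a global minimum, and the use of test functions from Zhou et al. (2021). The idea of tracking differences between student neurons is due to Xu and Du (2023). Our GD lower bound uses a slow–fast alternative in the spirit of Ghisi et al. (2016), and pulls back null sets as in Lee et al. (2016).

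**Paper Organization.** Section 2 explains the ideas and Section 3 fixes notation. Sections 4 and 5 state the upper and lower bounds and outline their proofs. The appendices contain the complete proofs.

## 2 Technical Overview

**Localization at Every Scale.** We test the residual against a function built to vanish on the teacher's hyperplanes. This shows that the student mass at angle more than $h$ from the teacher is $O(h^{-3/2}\sqrt L)$, for all $h\le 1$. The exponent $3$ comes from this inequality.

**Non-smoothness.** Neurons may approach the origin, where $L$ is not smooth. Our upper bound therefore uses no descent lemma. It tracks the distance to a global minimum, chosen so that each of its neurons is either zero or much longer than that distance.

**A Quantity That Rarely Moves.** Two neurons that are active on the same samples receive the same update. Their difference changes only when a sample falls between their hyperplanes. We show that such a change lands within $\delta$ of its required limit with probability about $\delta$ per step. Accuracy $\delta$ then takes about $1/\delta$ steps, and leaves a loss of order at least $\delta^3$.

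**Excluding Pruning.** The student could avoid this obstruction by sending its surplus neurons to zero. We show that SGD almost surely does not. After rescaling around such a limit, a suitable sequence of samples always revives the surplus neurons.

## 3 Preliminaries

**Notations.** Write $\bar v=v/\|v\|$, $R=R_w$ and $\|R\|_\gamma=\sqrt{2L(w)}$. The *gate* of $w_i$ is $1_i(x)=\mathbf 1\{w_i^\top x>0\}$. Let $\mathcal U=\{\pm\bar v_1,\dots,\pm\bar v_m\}$, and let $\Delta$ be the least angle between distinct elements of $\mathcal U$. Let $u_i\in\mathcal U$ be nearest in angle to $w_i$, at angle $\alpha_i$. If $w_i=0$, set $\alpha_i=0$ and choose any $u_i$. Constants $c,C>0$ may depend on the teacher, $d$, $n$, $b$ and $\eta$ unless stated otherwise.

**Lemma 3 (Localization).** *With $C$ independent of $n$, for all $w$ and $0<h\le1$,*
$$\sum_i\|w_i\|\min\{1,\alpha_i^2/h^2\}\le Ch^{-3/2}\|R\|_\gamma .\tag1$$
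*If $L(w)\le1$, then also*
$$\sum_i\|w_i\|\le C,\qquad \sum_i\|w_i\|\alpha_i\le CL(w)^{1/3}.\tag2$$

**Global Minima.** Let $\mathcal M=\{L=0\}$ and call its points *zeros*. By (1), every neuron of a zero lies on a teacher line. For a student with this property, let $s_j^\pm$ be the total norm in direction $\pm\bar v_j$. Then
$$R(x)=\sum_j(s_j^++s_j^--\|v_j\|)[\bar v_j^\top x]_+-\sum_js_j^-\bar v_j^\top x .$$
The functions $[\bar v_j^\top x]_+$ have distinct kinks, so $R=0$ exactly when
$$s_j^++s_j^-=\|v_j\|\ \text{ for all }j,\qquad \sum_js_j^-\bar v_j=0,\tag3$$
and the violation of (3) is at most $C\|R\|_\gamma$. Thus $\mathcal M$ is a finite union of polytopes, one for each feasible assignment of directions to neurons.

**Hessian.** Where all neurons are nonzero, $L$ is $C^2$. The Hessian computed by Safran et al. (2021) has blocks
$$\nabla^2_{ik}L=\mathbb E[1_i1_kxx^\top]+\frac{\delta_{ik}}{\sqrt{2\pi}\,\|w_i\|}\,\mathbb E[R\,xx^\top\mid w_i^\top x=0].\tag4$$
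At a zero its quadratic form is $\mathbb E(\sum_i1_i\,y_i^\top x)^2$, which is positive definite when the gates are linearly independent. Gates with distinct hyperplanes are linearly independent on any open half-space that all those hyperplanes cut, because crossing one hyperplane at a generic point changes only one gate.

**Two Standard Tools.** By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear constraints. By the conditional Borel–Cantelli lemma, nonnegative adapted variables $X_t$ satisfy $\sum X_t<\infty$ almost surely on the event $\sum\mathbb E[X_t\mid\mathcal F_{t-1}]<\infty$.

## 4 Proof Overview: Convergence Rate Upper Bound

### 4.1 Geometry Near the Global Minima

**Lemma 4 (One-Point Convexity).** *There is $0<\epsilon<\min\{1,\Delta/2\}$, independent of $n$, with the following property. Let $w^0\in\mathcal M$. Suppose that whenever $w_i^0\ne0$, we have $\|w_i\|\ge\|w_i^0\|/2$ and the angle between $w_i$ and $w_i^0$ is at most $\epsilon$. Then*
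$$\langle\nabla L(w),w-w^0\rangle\ge L(w).$$

Nothing is required of neurons with $w_i^0=0$. The next lemma exploits this by rounding short neurons to zero.

**Lemma 5 (Growth and Rounding).**

*(a) If $L(w)\le1$, then $\operatorname{dist}(w,\mathcal M)\le CL(w)^{1/3}$.*

*(b) Let $P$ be one of the polytopes of $\mathcal M$. Let $K\ge1$, $\operatorname{dist}(w,P)\le\rho$ and $0<(CK)^n\rho\le c$. There are $w^0\in P$ and $0<r\le(CK)^n\rho$ such that $\|w-w^0\|\le r$ and every nonzero neuron of $w^0$ has norm at least $Kr$.*

**Lemma 6 (Trapping).** *Let $A\ge1$, $\operatorname{dist}(w(0),\mathcal M)\le\rho$ and $0<\bar r:=(CA)^n\rho\le c$. With probability at least $1-A^{-2}$, SGD satisfies*
$$\sup_t\|w(t)-w(0)\|\le2A\bar r,\qquad \eta\sum_tL(w(t))\le A^2\bar r^2 .$$
*GD always satisfies these bounds.*

In particular, a run that starts close enough to $\mathcal M$ is successful with probability close to one.

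### 4.2 Main Theorem

By Lemmas 5 and 6, halving the distance $\rho$ to $\mathcal M$ takes about $\rho^2/\rho^3$ steps. This gives the formal version of Theorem 1.

**Theorem 7 (Convergence Rate).** *On a successful run, almost surely in the case of SGD, $w(t)$ converges to a zero and*
$$\frac1T\sum_{t\ge T}L(w(t))=\begin{cases}O(T^{-3})&\text{for GD},\\ O(T^{-3}\log^{6n+6}T)&\text{for SGD}.\end{cases}$$
*If $n=m$, the loss on such a run decays geometrically.*

The same geometry extends the gradient lower bound of Xu and Du to all $m$. It also removes their conditions on the neuron norms and all dependence on the width.

**Theorem 8 (Gradient Lower Bound).** *There are $c,L_0>0$, independent of $n$, such that $\|\nabla L(w)\|\ge cL(w)^{2/3}$ whenever $L(w)\le L_0$.*

## 5 Proof Overview: Convergence Rate Lower Bound

### 5.1 Case Study

Three examples of geometric convergence show what must be excluded.

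**Toy Case 1.** Neurons that start equal stay equal, so they act as one neuron.

**Toy Case 2.** Neurons that start at zero stay there, so they play no role.

**Toy Case 3.** Let $v_1=-2(v_2+v_3)$, with $v_2,v_3$ independent. The student $(v_1/2,-v_1/2,-v_2,-v_3)$ is a zero with linearly independent gates. Its Hessian is positive definite although $n=m+1$. Hence the last clause of our assumption cannot be dropped.

### 5.2 Non-degeneracy

For each pair of teacher lines, equal or distinct, fix a unit vector $e$ orthogonal to both. For these $e$ and for nonzero $\sigma\in\{0,\pm1\}^n$, define
$$\zeta(w)=\sum_i\sigma_i\,e^\top w_i .$$

**Definition 9 (Non-degeneracy).** A point $w$ is *non-degenerate* if none of these finitely many functionals vanishes at $w$.

Such a point has no zero neuron and is not a zero of $L$. An SGD step preserves non-degeneracy almost surely, for any step size. Indeed, for each pattern of student and teacher gates, $\zeta(w^+)$ agrees with a polynomial in the batch whose value at the origin is $\zeta(w)\ne0$.

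Call a zero *lean* if it has exactly $m$ nonzero neurons, one on each teacher line. Otherwise call it *redundant*. A redundant zero has either two neurons with the same direction, or two lines that each carry a pair of opposite neurons. Otherwise it would have exactly one opposite pair, and the last equation in (3) would contradict general position.

In the first case give the two neurons the coefficients $\sigma_i=1,-1$. In the second give one pair the coefficients $1,1$ and the other $-1,-1$. Choose $e$ orthogonal to the lines involved. Every redundant zero $w^\circ$ thus has a functional $\zeta$ such that
$$\sum_i\sigma_i\mathbf 1\{w_i^{\circ\top}x>0\}=0\ \text{ a.e.},\qquad w_i^\circ\ne0\text{ and }e\perp w_i^\circ\ \text{ whenever }\sigma_i\ne0.\tag5$$

**Theorem 10 (Convergence Rate Lower Bound).** *Let $n>m$ and let $w(0)$ be non-degenerate. Almost surely there is $c>0$ such that SGD satisfies*
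$$L(w(T))\ge\frac{c}{T^3\log^9T}\qquad\text{for all }T\ge2 .$$

### 5.3 Proof Sketch

The proof rests on two lemmas about SGD.

**Lemma 11 (No Pruning).** *If $n>m$ and $w(0)$ is non-degenerate, SGD converges to a lean zero with probability zero.*

**Lemma 12 (One Step).** *Let $w^\circ$ be a redundant zero with functional $\zeta$. There are an open ball $B$ around $w^\circ$ and a constant $C$ such that, for $w\in B$ and $0<\delta<\frac12$,*
$$|\zeta(w)|\le CL(w)^{1/3},\qquad \Pr[\zeta(w^+)\ne\zeta(w)]\le CL(w)^{1/3},\tag6$$
$$\Pr\big[\zeta(w^+)\ne\zeta(w),\ |\zeta(w^+)|\le\delta\big]\le C\delta\log\tfrac1\delta+CL(w)^{2/3}.\tag7$$
*The bounds (6) do not depend on the step size.*

With $\delta=1/(t\log^3t)$, the right side of (7) is summable along a successful run. So $|\zeta|$ eventually never jumps below this level, and (6) turns that into a bound on the loss. Lemma 11 uses rare large samples and gives no useful time bound. Lemma 12 does not use them.

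### 5.4 Other Algorithms and Architectures

**Theorem 13 (Gradient Descent).** *Let $n>m$. For Lebesgue-almost every initialization, if GD is successful and no neuron converges to zero, then $L(w(T))=\Theta(T^{-3})$.*

By Lemma 6, both conditions hold throughout a neighborhood of every zero whose neurons are all nonzero.

**Proposition 14 (Adaptive Step Sizes).** *Run SGD from a non-degenerate point with arbitrary step sizes, each chosen before its batch is drawn. Almost surely, convergence to a redundant zero implies $\sum_tL(w(t))^{1/3}=\infty$.*

Finally, consider a fully connected ReLU network of any depth, with or without biases. Train all its parameters $\omega$ by constant-step online SGD on the square loss, with Gaussian input and a square-integrable target.

Take a hidden layer with input $h(x;\omega)\in\mathbb R^p$, $p\ge2$, treating a bias as a constant coordinate of $h$. Its units have incoming weights $w_i\in\mathbb R^p$ and outgoing weights $a_i\in\mathbb R^q$. A *merged group* is a set of $q+2$ units whose incoming weights are positive multiples of one vector $u$, where $u^\top h(x;\omega)\ne0$ for almost every $x$. In the last hidden layer of a scalar-output network, three units suffice.

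**Theorem 15 (Any Depth).** *For almost every step size and every initialization with a density, the following holds almost surely. If $\omega(t)$ converges to a point $\omega^*$ with zero loss and a merged group, then*
$$\sum_t\|\omega(t)-\omega^*\|=\infty\qquad\text{and}\qquad\sum_tt\sqrt{L(\omega(t))}=\infty .$$
*In particular, the loss is not $O(t^{-4-\varepsilon})$ for any $\varepsilon>0$.*

We do not determine how often deep networks form merged groups.

## Appendix A: Geometry of the Loss

### A.1 Proof of Lemma 3

Let $\phi(s)=1-e^{-s^2}$ and $s_j=\bar v_j^\top x/h$. Define
$$\chi=\prod_j\phi(s_j),\qquad g=\chi+\operatorname{tr}\nabla^2\chi-x^\top\nabla\chi .$$
The functions $|\phi'|$, $|\phi''|$ and $|s\phi'|$ are at most $Ce^{-s^2/2}$. Hence $|g|\le1+Ch^{-2}\sum_je^{-s_j^2/2}$. Since $\mathbb E\,e^{-s_j^2}\le h$, we get $(\mathbb E g^2)^{1/2}\le Ch^{-3/2}$.

For a unit vector $\theta$, two Gaussian integrations by parts give
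$$\mathbb E\big[[\theta^\top x]_+\,g\big]=\mathbb E\big[\mathbf 1\{\theta^\top x>0\}(\theta^\top x\,\chi-\partial_\theta\chi)\big]=\frac{Q(\theta)}{\sqrt{2\pi}},\qquad Q(\theta):=\mathbb E[\chi\mid\theta^\top x=0].$$
Since $Q(\bar v_j)=0$, it follows that
$$\sum_{w_i\ne0}\|w_i\|Q(\bar w_i)=\sqrt{2\pi}\,\mathbb E[Rg]\le Ch^{-3/2}\|R\|_\gamma .$$

Let $\theta$ be at angle $\alpha$ from $\mathcal U$. Given $\theta^\top x=0$, each $\bar v_j^\top x$ is a centered Gaussian. Its standard deviation is $\sin\alpha$ for the nearest line and at least $\sin(\Delta/2)$ for the others. By a union bound, with probability at least $\frac12$ every $|\bar v_j^\top x|$ is at least $\frac1{2m}$ times its standard deviation. As $\phi(s)\ge\frac12\min\{1,s^2\}$ and $h\le1$, we obtain $Q(\theta)\ge c\min\{1,\alpha^2/h^2\}$. This proves (1).

Now let $L\le1$. Then $\sum\|w_i\|=\sum\|v_j\|+\sqrt{2\pi}\,\mathbb ER\le C$. By (1), the total norm of the neurons with $\alpha_i>a$ is at most $C\min\{1,a^{-3/2}\|R\|_\gamma\}$. Integrating over $a\in(0,\pi/2)$ gives (2). ∎

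### A.2 Proof of Lemma 4

For nonzero vectors $z,z'$ at angle $\beta$, the function $D_{z,z'}(x)=[z^\top x]_+-\mathbf 1\{z'^\top x>0\}z^\top x$ is nonnegative, and
$$\mathbb E\,D_{z,z'}=\|z\|(1-\cos\beta)/\sqrt{2\pi}\le\|z\|\beta^2 .$$
Set $D_{0,z'}=0$.

Write $R=R_1+R_2$ with $R_2=\sum_iD_{w_i,u_i}\ge0$. By (1) with $h=1$, we have $\mathbb ER_2\le C\|R\|_\gamma$, so $\mathbb E|R_1|\le C\|R\|_\gamma$. The function $R_1$ belongs to the finite-dimensional space of functions $\sum_{u\in\mathcal U}\mathbf 1\{u^\top x>0\}\xi_u^\top x$, which does not depend on $n$. By equivalence of norms on that space,
$$R(x)\ge R_1(x)\ge-C\|R\|_\gamma\|x\|\quad\text{a.e.}$$

Let $D=\sum_iD_{w_i^0,w_i}\ge0$. Since $w^0$ represents the teacher,
$$\langle\nabla L(w),w-w^0\rangle=\mathbb E[R(R+D)]\ge2L-C\|R\|_\gamma\,\mathbb E[\|x\|D].$$
By homogeneity, $\mathbb E[\|x\|D]$ is a constant multiple of $\mathbb ED$. When $w_i^0\ne0$, the angle between $w_i$ and $w_i^0$ equals $\alpha_i$, because $\epsilon<\Delta/2$. So (1) with $h=\epsilon$ gives
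$$\mathbb ED\le2\sum_{\alpha_i\le\epsilon}\|w_i\|\alpha_i^2\le C\epsilon^{1/2}\|R\|_\gamma .$$
The inner product is therefore at least $(2-C\epsilon^{1/2})L$. Choose $\epsilon$ small. ∎

### A.3 Proof of Lemma 5

(a) Let $\hat w_i=\|w_i\|u_i$. By (2), $\|w-\hat w\|\le CL^{1/3}$. Hence $\|R_{\hat w}\|_\gamma\le CL^{1/3}$, and $\hat w$ violates (3) by at most $CL^{1/3}$.

If (3) is feasible for the directions $(u_i)$, apply Hoffman's bound. Otherwise the violation is bounded below by a positive constant, because a linear image of an orthant is closed. Then $L\ge c$, and the claim holds because $w$ and $\mathcal M$ are bounded.

(b) For an index set $J$, let $P_J$ be the face of $P$ on which the neurons in $J$ vanish. If $P_J$ is empty, then $\sum_{i\in J}\|w_i^0\|$ is bounded below on $P$ by compactness. Otherwise Hoffman's bound gives $\operatorname{dist}(w^0,P_J)\le C\sum_{i\in J}\|w_i^0\|$ for $w^0\in P$.

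Start with the point $w^0\in P$ nearest to $w$, and with $r=\rho$. Suppose some nonzero neuron of $w^0$ is shorter than $Kr$. Let $J$ consist of that neuron and all zero neurons. By the smallness hypothesis, $P_J$ is nonempty. Replace $w^0$ by the nearest point of $P_J$, and $r$ by $CKr$. Each replacement creates a new zero neuron, so there are at most $n$ of them. ∎

### A.4 Proof of Theorem 8

All constants in this proof are independent of $n$. For $u\in\mathcal U$, let $N_u$ be the set of nonzero neurons within angle $\epsilon$ of $u$, and let $s_u$ be their total norm. By (2), the remaining neurons have total norm at most $CL^{1/3}$. Also by (2), the $2m$-neuron student $(s_uu)_{u\in\mathcal U}$ violates (3) by at most $CL^{1/3}$.

Apply Hoffman's bound and then Lemma 5(b), at width $2m$ with $K=2$. For small $L$ this gives a zero $(s_u^0u)_u$ with $\sum_u|s_u-s_u^0|\le CL^{1/3}$ and $s_u^0\le2s_u$.

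Put $w_i^0=\|w_i\|(s_u^0/s_u)u$ for $i\in N_u$, and $w_i^0=0$ for the remaining neurons. Then $w^0$ is a zero, Lemma 4 applies, and $\sum_i\|w_i-w_i^0\|\le CL^{1/3}$. Hence $L\le C\|\nabla L\|L^{1/3}$. ∎

## Appendix B: Upper Bound of the Convergence Rate

### B.1 Proof of Lemma 6

Take $w^0$ and $r$ from Lemma 5(b) with $K=2A/\epsilon$. Lemma 4 applies whenever $\|w-w^0\|\le Ar$.

We have $\|\nabla L\|^2\le2nL$. By homogeneity of $R$,
$$\mathbb E\|G\|^2\le n\,\mathbb E[R^2\|x\|^2]=2n(d+2)L .$$
Averaging over a batch does not increase this second moment. With our step sizes, both algorithms therefore satisfy
$$\mathbb E\|w^+-w^0\|^2\le\|w-w^0\|^2-\eta L(w)\tag8$$
wherever Lemma 4 applies.

Let $X_t=\|w(t)-w^0\|^2+\eta\sum_{s<t}L(w(s))$, stopped when it first exceeds $A^2r^2$. This is a nonnegative supermartingale with $X_0\le r^2$. By the maximal inequality, it exceeds $A^2r^2$ with probability at most $A^{-2}$. For GD it is nonincreasing. ∎

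### B.2 Proof of Theorem 7

Let $\tau_k$ be the first time at which $\operatorname{dist}(w(t),\mathcal M)\le2^{-k}$. On a successful run every $\tau_k$ is finite, by Lemma 5(a).

For SGD, apply Lemma 6 at time $\tau_k$ with $A=k$. By the Borel–Cantelli lemma, its conclusion holds for all large $k$. Thus $w(t)$ is a Cauchy sequence, its limit is a zero, and
$$\sum_{t\ge\tau_k}L(w(t))\le Ck^{2n+2}4^{-k}.$$

For $\tau_k\le t<\tau_{k+1}$, Lemma 5(a) gives $L(w(t))\ge c\,8^{-k}$. So $\tau_{k+1}-\tau_k\le Ck^{2n+2}2^k$, and hence $\tau_k\le C'k^{2n+2}2^k$ for a random constant $C'$. Given $T$, choose the largest $k$ for which this last bound is at most $T$. Then $k=O(\log T)$ and $2^{-k}=O(T^{-1}\log^{2n+2}T)$, which gives the stated rate. For GD take $A=1$, and the powers of $k$ disappear.

If $n=m$, there are finitely many zeros, and each has one neuron on each line. By (4), $L(w)\ge c\|w-w^*\|^2$ in a ball around each zero $w^*$. By (8), the process $(1-c\eta)^{-t}\|w(t)-w^*\|^2$, started at any fixed time and stopped on leaving this ball, is a nonnegative supermartingale. It is therefore almost surely bounded. A successful run eventually stays in one of these balls, so it converges geometrically. ∎

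## Appendix C: Lower Bound of the Convergence Rate

### C.1 Proof of Lemma 11

There are finitely many lean zeros, so fix one, $w^*$. Number its nonzero neurons $1,\dots,m$, with directions $u_1,\dots,u_m$, and call them *heavy*. Call the other $k=n-m\ge1$ neurons *light*. Let $\pi(w)$ be the probability that SGD started at $w$ converges to $w^*$.

**Step 1: Rescaling.** Let $\mathcal A$ be the set of pairs $(y,\theta)$ with $y\ne0$ for which there are non-degenerate points $w^\nu$ and numbers $\lambda_\nu\to0^+$ such that
$$\frac{w^\nu-w^*}{\lambda_\nu}\to y,\qquad \bar w_i^\nu\to\theta_i\ \text{ for all }i,\qquad \pi(w^\nu)\to1 .$$
We call these pairs *states*. Heavy neurons have $\theta_i=u_i$, and light neurons have $y_i=\|y_i\|\theta_i$. The set $\mathcal A$ is invariant under positive scaling of $y$. By a diagonal argument, it is closed in $\{y\ne0\}$.

Suppose $\pi(w(0))>0$. By Lévy's zero–one law, $\pi(w(t))\to1$ almost surely on the event $w(t)\to w^*$. Taking $\lambda_t=\|w(t)-w^*\|$ and a subsequence shows that $\mathcal A\ne\emptyset$. We derive a contradiction from this.

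For a state, define
$$\tilde R(x)=\sum_i\mathbf 1\{\theta_i^\top x>0\}\,y_i^\top x .$$
We claim that *no state has $\tilde R=0$ a.e.* Suppose one does. The light terms are continuous, so the heavy terms cannot jump across their hyperplanes. This forces $y_j\in\mathbb Ru_j$ for $j\le m$. Then $R_{w^*+\lambda y}=\lambda\tilde R=0$ for small $\lambda>0$, so $\operatorname{dist}(w^\nu,\mathcal M)=o(\lambda_\nu)$. By Lemma 6 with $A=2$, SGD started at $w^\nu$ stays within $o(\lambda_\nu)$ of $w^\nu$ with probability at least $\frac34$. As $y\ne0$, this gives $\pi(w^\nu)\le\frac14$ for large $\nu$, which proves the claim.

**Step 2: Moves.** Call $x$ *generic* if $\theta_i^\top x\ne0$ for all $i$. Say that $x$ *activates* $i$ if $\theta_i^\top x>0$.

We have $\mathbb E[1-\pi(w^+)]=1-\pi(w)$, and every neighborhood of the batch $(x,\dots,x)$ has positive probability. So we can choose batches converging to $(x,\dots,x)$ for which the successors of $w^\nu$ are non-degenerate and still satisfy $\pi\to1$.

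For generic $x$ and large $\nu$, the gates of $w^\nu$ on these batches equal $\mathbf 1\{\theta_i^\top x>0\}$. So do the gates of the heavy neurons of $w^*$. Hence the residuals, divided by $\lambda_\nu$, converge to $\tilde R(x)$. Rescaling $x$ and passing to a subsequence, we find that for every $s>0$ the *move*
$$y_i'=y_i-s\,\tilde R(x)\,\mathbf 1\{\theta_i^\top x>0\}\,x\tag9$$
gives a new state, provided $y'\ne0$. Neurons that $x$ does not activate keep their directions.

If $\tilde R(x)\ne0$, we may rescale and let $s\to\infty$. This *big move* produces a state with $y_i=z:=-\operatorname{sign}(\tilde R(x))\,x$ for the activated neurons and $y_i=0$ for the others.

Call a state *simple* if every $y_i$ lies in $\{0,z\}$ for some $z\ne0$, and call $\{i:y_i=z\}$ its *support*. Simple states exist by Step 1. In a simple state, $\tilde R(x)$ equals $z^\top x$ times the number of activated members of the support. So almost every $x$ that activates a member gives a big move. Any two directions that are not opposite can be activated together.

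**Step 3: Merging the light neurons.** Choose a simple state with as many light neurons in its support as possible.

Suppose there are none. If a member of the support and a light neuron have directions that are not opposite, activating both contradicts maximality. So the support is a single heavy neuron $i$, and every light direction is $-u_i$. There are two cases.

- If $m\ge2$, make a big move that activates $i$ and a second heavy neuron. The new support has two distinct heavy directions, so one of them can be activated together with a light neuron.
- If $m=1$, take batches converging to a vector $x\notin\mathbb Ru_1$ with $u_1^\top x<0$, as in Step 2. Only the light neurons are active, the teacher outputs zero, and $y$ is unchanged. Divide the updated light neurons by $\sum_{l>1}\|w_l^\nu\|$. Along a subsequence, each converges to $-\beta_lu_1-\eta|u_1^\top x|\,x$ for some $\beta_l\ge0$. The new light directions are therefore not $-u_1$.

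Both cases contradict maximality. So the support has light members, all with direction $\bar z$.

Suppose a light neuron $l$ lies outside the support. If $\theta_l\ne-\bar z$, activate it together with the light members, which contradicts maximality. If $\theta_l=-\bar z$, first make a big move with $z^\top x>0$ and $x\notin\mathbb Rz$. This keeps $\theta_l$ and turns the light members to $-\bar x\ne\bar z$, which is the previous case. Hence all light neurons belong to the support.

**Step 4: Cancelling the residual.** In such a state, $\tilde R(x)>0$ whenever $z^\top x>0$. A big move can therefore replace $z$ by almost any $z'$ with $z^\top z'<0$, keeping all light neurons in the support. After at most one such move, $z^\top u_1<0$.

Next make a big move with generic $x\to-u_1$. It does not activate neuron $1$. In the limit we obtain a simple state with $z=u_1$ and $y_1=0$.

Now apply (9) with generic $x\to u_1$, choosing $s$ so that $s\tilde R(x)=\frac k{k+1}$. In the limit,
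$$y_l=\frac{u_1}{k+1}\ \text{ for every light }l,\qquad y_1=-\frac{k\,u_1}{k+1}.\tag{10}$$
The contributions of these $k+1$ neurons to $\tilde R$ cancel.

Among all states satisfying (10), choose one with least $\|y\|$. Moves with $u_1^\top x<0$ preserve (10) and change $\|y\|^2$ by $-2s\tilde R(x)^2+O(s^2)$. So $\tilde R=0$ a.e. on this half-space. The gates of neurons $2,\dots,m$ are linearly independent there, so $y_2=\dots=y_m=0$. Thus $\tilde R=0$ everywhere, contradicting Step 1. ∎

### C.2 Proof of Lemma 12

Let $I$ index the nonzero neurons of $w^\circ$, and let $\mu=\min_{i\in I}\|w_i^\circ\|$. Choose $B$ so small that on $B$ we have $L\le1$, $\sqrt n\,\|w-w^\circ\|\le\mu/2$, and $u_i=\bar w_i^\circ$ for $i\in I$. By (2), $\alpha_i\le CL^{1/3}$ for $i\in I$. Together with (5), this gives $|\zeta(w)|\le CL^{1/3}$.

Say that $i\in I$ *misfires* at $x$ if its gate $1_i(x)$ differs from the gate $1_i^\circ(x)$ of $w_i^\circ$. This has probability $\alpha_i/\pi$. The update of $\zeta$ is
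$$\zeta(w^+)=\zeta(w)-\frac\eta b\sum_aR(x_a)\,(e^\top x_a)\,\kappa(x_a),\qquad\kappa=\sum_i\sigma_i1_i\in\mathbb Z .$$
By (5), $\kappa(x)\ne0$ requires a neuron with $\sigma_i\ne0$ to misfire. This proves (6).

A misfire on the line of $v_j$ implies $|\bar v_j^\top x|\le CL^{1/3}\|x\|$. Misfires on two distinct lines at the same sample therefore have probability at most $CL^{2/3}$.

It remains to consider a sample $x=x_a$ at which $\kappa(x)\ne0$ and all misfiring neurons lie on one line $\mathbb Rv_j$. By (5), $e\perp v_j$. Since $w^\circ$ represents the teacher,
$$\nabla_xR(x)=\sum_{i\in I}(1_i-1_i^\circ)w_i^\circ+\sum_i1_i\,(w_i-w_i^\circ).$$
A misfiring neuron contributes $-\operatorname{sign}(v_j^\top x)\|w_i^\circ\|\bar v_j$ to the first sum. These contributions all have the same sign, and the second sum has norm at most $\mu/2$. Hence
$$|\bar v_j^\top\nabla_xR(x)|\ge\mu/2 .$$

Condition on the other samples and on the component of $x$ orthogonal to $v_j$. This fixes $e^\top x$. The remaining coordinate is a standard Gaussian. Its range splits into at most $n+m+1$ intervals on which all student and teacher gates are constant. On each interval of the kind under consideration, $\zeta(w^+)$ is affine in this coordinate, with slope at least $\frac{\eta\mu}{2b}|e^\top x|$ in absolute value.

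The conditional probability of lying in such an interval with $|\zeta(w^+)|\le\delta$ is thus at most $\min\{1,C\delta/|e^\top x|\}$. Its expectation is at most $C\delta\log\frac1\delta$. Summing over $a$ and $j$ proves (7). ∎

### C.3 Proofs of Theorem 10 and Proposition 14

Countably many of the balls in Lemma 12 cover all redundant zeros.

Theorem 10 is trivial on unsuccessful runs. By Theorem 7 and Lemma 11, a successful run almost surely stays in one of these balls from some time on. Fix that ball $B$ and its functional $\zeta$. Theorem 7 and Hölder's inequality give
$$\sum_{T\le t<2T}L(w(t))^{2/3}=\tilde O(T^{-1}),\qquad\text{so}\qquad\sum_tL(w(t))^{2/3}<\infty .$$

Let $\delta_t=1/(t\log^3t)$, so that $\sum\delta_t\log\frac1{\delta_t}<\infty$. By (7) and conditional Borel–Cantelli, there is a time $t_0$ such that, for every $t\ge t_0$,
$$\zeta(w(t+1))=\zeta(w(t))\qquad\text{or}\qquad|\zeta(w(t+1))|>\delta_t .$$
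Hence $|\zeta(w(T))|\ge\min\{|\zeta(w(t_0))|,\delta_T\}$ for $T\ge t_0$. Non-degeneracy gives $\zeta(w(t_0))\ne0$. By (6), $L(w(T))\ge c\,\delta_T^3$ for all large $T$. The finitely many earlier losses are positive, so decreasing $c$ covers them. This proves Theorem 10.

For Proposition 14, suppose a run eventually stays in $B$ and $\sum L(w(t))^{1/3}<\infty$. By the second bound in (6) and conditional Borel–Cantelli, $\zeta(w(t))$ is eventually constant. By the first bound, that constant is zero. This contradicts non-degeneracy. ∎

### C.4 Proof of Theorem 13

**Step 1: Local structure.** Let $w^\circ$ be a zero with all neurons nonzero. It is redundant because $n>m$. Let $H=\nabla^2L(w^\circ)$, so that $0\preceq H\preceq nI$. Write its functional, after normalization, as $\zeta(w)=\xi^\top w$ with $\|\xi\|=1$. By (4) and (5), $H\xi=0$.

Near $w^\circ$, the set $\mathcal M$ coincides with an affine space $S$, given by (3) with the directions fixed. The functional $\zeta$ vanishes on $S$. On a small ball $B$ around $w^\circ$,
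$$\|\nabla^2L(w)-H\|\le C\operatorname{dist}(w,S).\tag{11}$$
This follows from (4), since each $\alpha_i\le C\operatorname{dist}(w,S)$ and $|R(x)|\le\sqrt n\operatorname{dist}(w,S)\|x\|$. Shrink $B$ so that $\|\nabla^2L\|<2n$ on $B$. Countably many such balls cover all zeros of this kind.

**Step 2: Fast runs form a null set.** Let $F$ be the Borel set of points whose GD orbit stays in $B$ and satisfies $\sum_t\operatorname{dist}(w(t),S)\le\delta$, where $\delta$ is a small constant.

Take two points of $F$ whose difference $z(0)$ is parallel to $\xi$, and let $z(t)$ be the difference of their orbits. The distance to $S$ is convex. Integrating (11) along the segment between the orbits gives
$$z(t+1)=(I-\eta H+E_t)z(t),\qquad\sum_t\|E_t\|\le\tfrac14 .$$
So $\|z(t)\|\le e^{1/4}\|z(0)\|$. Since $H\xi=0$,
$$|\xi^\top z(t)|\ge\big(1-\tfrac14e^{1/4}\big)\|z(0)\| .$$
Both orbits approach $S$, so the left side tends to zero and $z(0)=0$. Every line parallel to $\xi$ thus meets $F$ at most once, and $F$ is null.

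Let $U$ be the set where all student and teacher neurons span distinct lines. Its complement is an algebraic set of codimension at least $d-1\ge2$, so $U$ is connected and has full measure. By the closed form of $L$ (Safran and Shamir, 2018), the GD map is real-analytic on $U$. Its Jacobian determinant is nonzero on $B\cap U$, hence almost everywhere. Preimages of null sets are therefore null, and almost every orbit avoids all of the countably many sets $F$.

**Step 3: The remaining runs.** By Theorem 7, a run as in the statement converges to a zero $w^*$ in one of the balls $B$. Put $y(t)=w(t)-w^*$. By (11),
$$y(t+1)=(I-\eta H)y(t)+O(\|y(t)\|^2).$$
Let $p_t$ and $k_t$ be the norms of the components of $y(t)$ in the range and the kernel of $H$. For some $\lambda\in(0,1)$,
$$p_{t+1}\le(1-\lambda)p_t+C(p_t^2+k_t^2),\qquad k_{t+1}\ge k_t-C(p_t^2+k_t^2).$$

If $k_t\le p_t$ for all large $t$, then $y(t)$ decays geometrically and the orbit enters $F$. Step 2 excludes this.

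Otherwise $k_t>p_t$ at arbitrarily late times. Once $y$ is small, this inequality persists, and $k_{t+1}\ge k_t-2Ck_t^2$. Hence $1/k_{t+1}\le1/k_t+4C$, and $\|y(t)\|\ge c/t$.

For large $t$, apply (8) from time $t$ onward, with $w^0$ the zero nearest to $w(t)$. This gives $\|w^*-w^0\|\le\|w(t)-w^0\|$. By Lemma 5(a),
$$c/t\le\|y(t)\|\le2\operatorname{dist}(w(t),\mathcal M)\le CL(w(t))^{1/3},$$
which is the lower bound.

Finally, $\eta\|\nabla^2L\|\le1$ on $B$, so the loss is eventually nonincreasing. Theorem 7 then gives $L(w(T))=O(T^{-3})$. ∎

### C.5 Proof of Theorem 15

**The iterates have densities.** For a fixed batch and gate pattern, the update is a polynomial map $\omega\mapsto\omega-\eta\nabla P(\omega)$. Its Jacobian determinant at $\omega=0$ is a polynomial in $\eta$ that equals $1$ at $\eta=0$. By Fubini's theorem, for almost every $\eta$ and almost every batch, none of these finitely many maps has an identically zero Jacobian determinant. Each then pulls null sets back to null sets, so every $\omega(t)$ has a density.

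Write $\xi_i=(w_i,a_i)\in\mathbb R^{p+q}$. Since $p\ge2$, almost surely any $q+2$ of the vectors $\xi_i(t)$ are linearly independent at every finite time.

**Equal gates give equal linear maps.** Let $\beta(x)\in\mathbb R^q$ be the backpropagated gradient of the sample loss with respect to the next layer's pre-activations. The update of unit $i$ is
$$\xi_i^+=\Big(I-\frac\eta b\sum_{a=1}^b1_i(x_a)N(x_a)\Big)\xi_i,\qquad N=\begin{pmatrix}0&h\beta^\top\\ \beta h^\top&0\end{pmatrix},$$
where $1_i=\mathbf 1\{w_i^\top h>0\}$. The matrix $N$ does not depend on $i$.

**Fast convergence is impossible.** Fix a set $I$ of $q+2$ units. Consider the event that $I$ is a merged group of a zero-loss limit $\omega^*$, and that $\varepsilon_t=\|\omega(t)-\omega^*\|$ is summable.

The gates in $I$ can disagree at $x$ only if $|u^\top h(x;\omega^*)|\le C\varepsilon_t(1+\|x\|)$. The function $u^\top h(\cdot\,;\omega^*)$ has finitely many full-dimensional affine pieces, none identically zero. So the conditional probability of a disagreement at step $t$ is $O(\varepsilon_t)$. Also
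$$\mathbb E_x\|N\|=O\big(\sqrt{L(\omega(t))}\big)=O(\varepsilon_t).$$

By conditional Borel–Cantelli, from some time $t_0$ on, all units in $I$ are multiplied by the same matrices $M_t$, and $\sum_{t\ge t_0}\|M_t-I\|<\frac12$. The product of these matrices converges to an invertible matrix. The $q+2$ limits $\xi_i^*$ are therefore linearly independent. But they lie in $\mathbb Ru\times\mathbb R^q$, which has dimension $q+1$. So the event has probability zero, which proves the first claim.

On a bounded trajectory, the conditional expectation of $\|\omega(t+1)-\omega(t)\|$ is $O(\sqrt{L(\omega(t))})$. If $\sum_tt\sqrt{L(\omega(t))}$ were finite, conditional Borel–Cantelli would give
$$\sum_t\varepsilon_t\le\sum_t(t+1)\|\omega(t+1)-\omega(t)\|<\infty ,$$
contradicting the first claim. ∎
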